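# A max-flow min-cut theorem for infinite networks of finite polylinking systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Goemans, Iwata and Zenklusen proved a max-flow min-cut theorem for finite layered networks of polylinking systems. We extend it to networks of arbitrary cardinality and topology, assuming only that each individual system has finite ground sets. Every such network has a flow and a cut that satisfy complementary slackness at every system, and the flow can be chosen integral if the systems are integral. Flows may use infinite paths. When each system is a single arc, this gives the statement that Aharoni, Berger, Georgakopoulos, Perlstein and Sprüssel proved for countable networks and conjectured in general. The integral version gives Nash-Williams' matroid intersection conjecture for arbitrary direct sums of matroids with finitely many parallel classes. An example shows that, for real capacities, the finiteness of the individual systems cannot be dropped.

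**Keywords** Linking system · Infinite network · Max-flow min-cut theorem · Submodular function

**Mathematics Subject Classification** 90C27 · 05C63 · 05C21 · 05B35

## 1 Introduction

In this work, we study flows in infinite networks whose building blocks are the polylinking systems of Schrijver [13]. Goemans, Iwata and Zenklusen [8] connected finitely many such systems in series. They showed that the maximum value of a flow equals the minimum value of a cut, and that optimal pairs are characterized by one equation per system [8, Theorems 1 and 2]. Fujishige [7] extended the model and the theorem to finite networks that need not be layered.

In an infinite network, the equality of two values says little, since both may be infinite. Following Erdős, one asks instead for a flow and a cut that are *orthogonal*, meaning that they satisfy the local optimality equations. Results of this kind, in all cardinalities, are known for bipartite matchings by Aharoni [1] and for disjoint paths by Aharoni and Berger [2]. For real arc capacities, Aharoni, Berger, Georgakopoulos, Perlstein and Sprüssel [3] obtained an orthogonal pair in every countable network and conjectured that countability is unnecessary.

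The corresponding statement for matroid intersection is a conjecture of Nash-Williams. Aharoni and Ziv [5] proved it when one matroid is finitary and the other is a countable direct sum of matroids of finite rank. Joó [10] proved it for countable finitary matroids. A counterexample with non-finitary matroids was recently announced [11]. Submodular flows on measurable spaces, under numerical cut conditions, are studied in [15].

We show that an orthogonal pair exists in every network of finite polylinking systems. The number of systems is unrestricted, there may be cycles, and a vertex may belong to uncountably many systems. The result contains the duality theorem of [8], the theorem of [1] and the orthogonality theorem of [3], and it settles the conjecture of [3]. We are not aware of an earlier proof for uncountable networks with real capacities, even when all systems are arcs. As in the orthogonality theorem of [3], a flow may run along infinite paths. Our result therefore does not contain the theorem of [2].

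The proof builds on the methods of infinite matching theory. Waves and hindrances, and their matroid versions, come from [2, 5, 10]. The countable step follows the plan of Podewski and Steffens [12], and Lemma 3 is modelled on the perturbation arguments of [3]. Ladders and popular vertices come from [1, 2, 4], and singular cardinals are treated after [2, 14]. Our contribution is to carry out this programme with real amounts and submodular constraints together. The main additional tools are a closedness lemma for excess vectors (Lemma 2) and a form of partial solution that survives limits (Sect. 5.2).

Section 2 collects the facts we use. Section 3 states the theorem, derives its consequences and gives the counterexample with infinite systems. Section 4 reduces the theorem to a statement about bipartite structures called webs. Sections 5 and 6 develop the analytic and set-theoretic tools, and Sect. 7 completes the proof. Section 8 concludes.

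## 2 Polylinking systems and base polyhedra

We write $\chi_v$ for a unit vector, $x(X)$ for the sum of $x$ over $X$, and $\|x\|$ for the $\ell_1$-norm. A sum of nonnegative numbers is the supremum of its finite subsums. If it is finite, only countably many terms are nonzero. We use the axiom of choice.

### 2.1 Base polyhedra

Let $g$ be a real submodular function on a finite set $U$ with $g(\emptyset)=0$. A *base* of $g$ is a vector $y$ with $y(U)=g(U)$ and $y(X)\le g(X)$ for all $X\subseteq U$. A set attaining equality is *tight*. A pair $(u,v)$ of distinct elements is an *exchange pair* for $y$ if every tight set containing $u$ contains $v$. We write $g|Z$ for the restriction to $Z$, and $g/Z$ for the function $X\mapsto g(X\cup Z)-g(Z)$ on $U\setminus Z$. The following facts are standard [6].

- **(B1)** Bases exist. The tight sets of a base are closed under union and intersection. The bases for which $Z$ is tight are the concatenations of a base of $g|Z$ with a base of $g/Z$.
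- **(B2)** There is a nonnegative base if and only if $g\ge0$. There is a base $y\le z$ if and only if $z(X)\ge g(U)-g(U\setminus X)$ for all $X$.
- **(B3)** Adding to a base $y$ a sufficiently small nonnegative combination of vectors $\chi_u-\chi_v$, over exchange pairs $(u,v)$, gives a base. For any base $y'$, the difference $y'-y$ is a nonnegative combination of such vectors with $y'(u)>y(u)$ and $y'(v)<y(v)$.
- **(B4)** Let $g$ be integral. Its base polytope, and the intersection of this polytope with an integral box, are integral. Let $y$ be an integral base with disjoint exchange pairs $(u_1,v_1),\dots,(u_k,v_k)$, such that $(u_i,v_j)$ is not an exchange pair for $i<j$. Then $y+\sum_i(\chi_{u_i}-\chi_{v_i})$ is a base.

### 2.2 Polylinking systems

A polylinking system $(A,B,L)$ on disjoint finite sets is described by its polylinking function $\lambda:2^A\times2^B\to\mathbb R_+$; see [13] and [8, Sect. 2]. This function is monotone in both arguments and vanishes if either is empty. Moreover,

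$$g(X)=\lambda(A\cap X,\,B\setminus X)$$

is submodular, and $(a,b)\in L$ if and only if $(a,-b)$ is a base of $g$.

Linked pairs $(a,b)\in L$ are nonnegative and satisfy $\|a\|=\|b\|\le\lambda(A,B)$. If one member of a linked pair is replaced by a smaller nonnegative vector, the other member can be decreased so that the pair is linked again. The system is *integral* if $\lambda$ is. In that case the decrease can be done within the integers, by (B4).

### 2.3 Stationary sets

Let $\kappa$ be a regular uncountable cardinal. A subset of $\kappa$ is *stationary* if it meets every closed unbounded subset. Stationary sets have size $\kappa$, and a countable union of nonstationary sets is nonstationary. *Fodor's lemma* states that a function with $f(\alpha)<\alpha$ on a stationary set is constant on a stationary subset. See [9, Chap. 8].

## 3 Polylinking networks of arbitrary size

### 3.1 Flows and cuts

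A *polylinking network* consists of a set $V$ of vertices, disjoint sets $S,T\subseteq V$ of sources and sinks, and a family $(A_i,B_i,L_i)_{i\in I}$ of polylinking systems. The ground sets $A_i\subseteq V\setminus T$ and $B_i\subseteq V\setminus S$ are finite. The sets $V$ and $I$ are arbitrary.

A *flow* is a family of pairs $(a_i,b_i)\in L_i$ that is conserved at every $v\notin S\cup T$ in the following sense. There are numbers $\xi_v(i,j)\ge0$, for $v\in B_i\cap A_j$, such that

$$\sum_j\xi_v(i,j)=b_i(v)\quad(v\in B_i),\qquad \sum_i\xi_v(i,j)=a_j(v)\quad(v\in A_j).$$

This implies that inflow equals outflow at $v$. The two conditions are equivalent when these amounts are finite.

A *cut* is a set $C$ with $S\subseteq C\subseteq V\setminus T$. Every flow and every cut satisfy

$$a_i(A_i\cap C)\le\lambda_i(A_i\cap C,\,B_i\setminus C)+b_i(B_i\cap C)\qquad(i\in I).\tag{1}$$

They are *orthogonal* if equality holds for all $i$.

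### 3.2 Max-flow min-cut duality

**Theorem 1** *Every polylinking network, of any cardinality, whose systems have finite ground sets admits an orthogonal pair of a flow and a cut. If all systems are integral, the flow can be chosen integral.*

Call the network *layered* if $V$ is partitioned into finitely many sets $V_1=S,V_2,\dots,V_r=T$ and each system leads from one layer to the next. The value of a flow is the total amount leaving $S$. The value of a cut is $\sum_i\lambda_i(A_i\cap C,B_i\setminus C)$. With one system between each two consecutive layers, the next statement is [8, Theorem 1].

**Corollary 1** *In a layered network of finite systems, the maximum flow value and the minimum cut value are attained and are equal in $[0,\infty]$.*

*Proof* Given a flow and a cut, let $m_j$ be the amount leaving $V_j\cap C$. Then $m_1$ is the flow value and $m_r=0$. Summing (1) over the systems that leave $V_j$ gives $m_j\le c_j+m_{j+1}$, where $c_j$ is their contribution to the cut value. Hence $m_1\le\sum_jc_j$, with equality for an orthogonal pair. □

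An arc $(u,v)$ of capacity $c$ is the system on $\{u\},\{v\}$ with $\lambda(\{u\},\{v\})=c$. Giving flow zero to loops and to arcs that enter a source or leave a sink, we obtain the statement conjectured in [3].

**Corollary 2** *Every directed graph with capacities in $\mathbb R_+$, a source and a sink has a flow and a cut $C$ such that all arcs leaving $C$ are saturated and all arcs entering $C$ carry no flow.*

**Corollary 3** *Let $M_1,M_2$ be matroids on a common ground set of any cardinality. Suppose each is a direct sum of matroids with finitely many parallel classes. Then there are disjoint sets $J_1,J_2$ such that $J_1\cup J_2$ is independent in both matroids, and every element is spanned by $J_1$ in $M_1$ or by $J_2$ in $M_2$.*

*Proof* Discard the loops of either matroid. Take four layers: a source $s$, the parallel classes of $M_1$, those of $M_2$, and a sink $t$. Each summand of $M_1$ gives a system from $s$ to its classes, where $\lambda(\{s\},X)$ is the rank of $X$. The summands of $M_2$ give systems into $t$ in the same way. Each element gives an arc of capacity 2 between its two classes.

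Take an integral orthogonal pair. The arcs with flow form a common independent set $J$. No arc is saturated, so no arc leaves $C$, and no arc of $J$ enters $C$. Let $J_1$ consist of the arcs of $J$ outside $C$, and $J_2$ of those inside. Equality in (1) says that $J_1$ spans the classes of $M_1$ outside $C$ and that $J_2$ spans the classes of $M_2$ inside $C$. Every arc has its tail outside $C$ or its head inside $C$. □

### 3.3 Infinite systems

The assumption of finite ground sets cannot be omitted, even for two systems of total capacity 1.

*Example 1* Take the layers $\{s\},V_2,\{t\}$, where $V_2$ consists of the pairs $v=(n,j)$ with $n\ge1$ and $0\le j\le2^n-2$. Put

$$I_v=[j2^{-n},(j+1)2^{-n}],\qquad I'_v=I_v+2^{-n}.$$

Let $\lambda_1(\{s\},X)$ and $\lambda_2(X,\{t\})$ be the Lebesgue measures of $\bigcup_{v\in X}I_v$ and $\bigcup_{v\in X}I'_v$. These functions are monotone and submodular in $X$, so their finite restrictions are polylinking functions. A flow is a vector $x\in\mathbb R_+^{V_2}$ with $x(X)$ bounded by both measures for all $X$.

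Putting $2^{-n}$ on every vertex of level $n$ gives a flow of value $1-2^{-n}$. The cut $\{s\}$ has value 1, so it is a minimum cut.

Suppose a flow $x$ has value 1. Choose $v$ of least level in its support, and let $\theta$ be the right end of $I_v$. For each $u$ in the support, $I_u$ lies in $[0,\theta]$ or in $[\theta,1]$. Let $X$ consist of those of the second kind. The first system gives $x(X)\ge1-\theta$. The second gives $x(X)+x(v)\le1-\theta$, a contradiction. Thus there is no maximum flow, and no orthogonal pair.

## 4 Reduction to webs

We treat the real and integral cases together. In the integral case, all functions and vectors below are required to be integral, including those in the definitions.

### 4.1 Webs and waves

A *web* $\Gamma$ consists of the following data.

- A set $P$ of *ports*, each of which is a *sender* or a *receiver*.
- A set $E$ of arcs, each from a sender to a receiver.
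- A partition of $P$ into finite *blocks* $U$, each with a submodular function $g_U$ satisfying $g_U(\emptyset)=0$.

For $c\in\mathbb R^P$, the web $\Gamma+c$ has the functions $g_U(X)+c(X)$. For $Z\subseteq P$, the webs $\Gamma|Z$ and $\Gamma/Z$ have the port sets $Z$ and $P\setminus Z$, the arcs inside these sets, and the functions $g_U|(Z\cap U)$ and $g_U/(Z\cap U)$. A set of ports is *closed* if no arc leaves it.

A *transport* is a vector $\xi\in\mathbb R_+^E$ with finite sum at every port. We write $\partial\xi(p)$ for outflow minus inflow at $p$. A *state* on $C\subseteq P$ is a pair $z=(y,\xi)$, where $\xi$ is a transport on the arcs inside $C$ and $y\in\mathbb R^C$ gives a base of each $g_U|(C\cap U)$. Its *excess* is $e=y+\partial\xi$. A port is positive or negative according to the sign of its excess.

States can be *stacked*. Let $(Z_\alpha)$ be a continuous increasing chain starting at $\emptyset$, with a state of $\Gamma/Z_\alpha$ on each $Z_{\alpha+1}\setminus Z_\alpha$. By (B1) and the finiteness of blocks, these form a state on the union, with the same excesses. Each $Z_\alpha$ is tight in every block.

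A *wave* is a closed set that carries a state with $e\le0$. It is a *hindrance* if the state can be chosen with $e\le 0$ and $e\ne0$. A web without a hindrance is *unhindered*. For $c\ge0$, every wave or hindrance of $\Gamma+c$ is one of $\Gamma$.

**Lemma 1**

(a) *Let $Z$ and $C$ be closed, and let $(y,\xi)$ be a state on $C$. Then $\Gamma/Z$ has a state on $C\setminus Z$ whose transport is the restriction of $\xi$ and which satisfies $y'\le y$ and $e'\le e$.*

(b) *The union $W$ of all waves is a wave. It is a hindrance if $\Gamma$ has one, and $\Gamma/W$ has no nonempty wave.*

(c) *If $\Gamma$ is unhindered and no arc starts in $X\subseteq U$, then $g_U(X)\ge0$.*

*Proof* (a) Work inside one block. For $X\subseteq C\setminus Z$,

$$y(X)\ge g(C)-g(C\setminus X)\ge g(C\cup Z)-g((C\cup Z)\setminus X).$$

So (B2) provides $y'$. Since $Z$ is closed, restricting $\xi$ removes only outflow from the ports of $C\setminus Z$.

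(b) Well-order the waves, beginning with a hindrance if there is one. Apply (a) to each wave and the union of its predecessors, and stack the results. A nonempty wave of $\Gamma/W$ could be stacked on $W$ to give a larger wave.

(c) Otherwise take a minimal $X'\subseteq X$ with $g_U(X')<0$. By (B2), $g_U|X'$ has a base $y\le0$, and so $X'$ is a hindrance. □

A transport $\xi$ *serves* a block $U$ if $g_U(X)+\partial\xi(X)\ge0$ for all $X\subseteq U$. The web is *solvable* if some transport serves all blocks. By (B2), this means that $P$ carries a state with $e\ge0$.

**Theorem 2** *Every unhindered web is solvable.*

### 4.2 From webs to flows

*Proof of Theorem 1 from Theorem 2* For each system $i$, create a block with a receiver $(i,v)$ for each $v\in A_i$ and a sender $(i,v)$ for each $v\in B_i$. Join every sender to all receivers at the same vertex. Ports at sources and sinks then have no arcs.

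Give the block the function $g_i$ of Sect. 2.2, plus a modular term equal to $-k_i$ at source ports and $k_i$ at sink ports. Here $k_i>\lambda_i(A_i,B_i)$ is an integer. In every state on $P$, source ports are negative and sink ports are positive.

Let $W$ be the largest wave. By Lemma 1(b) and Theorem 2, $\Gamma/W$ is solvable. Stacking gives linked pairs $(a_i,b_i)$ and a transport $\xi$ such that

- (i) $W$ is tight in every block, and $\xi$ vanishes on the arcs entering $W$;
- (ii) $e\le0$ on $W$, and $e\ge0$ outside $W$.

In particular, $W$ contains all source ports and no sink port. Properties (i) and (ii) pass to the infimum of a decreasing chain of triples $(a,b,\xi)$, because the sums at each port are finite. By Zorn's lemma, we may take $(a,b,\xi)$ minimal.

We claim that $e=0$ at every port that is not at a source or sink. In each of the following cases we decrease by a small amount, which is 1 in the integral case, and contradict minimality.

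- At a negative receiver in $W$, or a positive sender outside $W$, decrease $\xi$ on an incident arc that carries transport. Its other end is on the same side of $W$, so (ii) is preserved.
- At a negative sender $(i,v)\in W$, decrease $b_i(v)$, and decrease $a_i$ so that the pair stays linked. Since $W$ was tight, the whole decrease of $a_i$ occurs inside $W$. So (i) and (ii) are preserved.
- At a positive receiver $(i,v)\notin W$, decrease $a_i(v)$ and then $b_i$. By tightness, $b_i$ decreases only outside $W$, and again (i) and (ii) are preserved.

Thus $(a,b)$ is a flow. Let $C$ consist of $S$ and all vertices that have a sender in $W$. This is a cut. Let $W'$ be the set of ports at vertices of $C$.

Since $W$ is closed, $W'$ arises from $W$ by adding senders and removing receivers. All arcs at these ports enter $W$ from outside, so by (i) the flow is zero at these ports. Hence $(a_i,-b_i)$ has the same sum on $W'$ as on $W$. Within block $i$, monotonicity of $\lambda_i$ gives $g_i(W')\le g_i(W)$. Therefore $W'$ is tight, which is equality in (1). □

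### 4.3 The residual graph

The *residual graph* of a state on $C$ has three kinds of arcs: the arcs of $E$ inside $C$, the reverses of those with $\xi>0$, and the exchange pairs of $y$.

By (B3), a small amount $\delta>0$ can be *sent* along any finite residual path. This raises the excess of the first port by $\delta$, lowers that of the last by $\delta$, and changes no other excess. In the integral case, first pass to a shortest path among the same ports. Its exchange pairs are disjoint by transitivity, and (B4) allows $\delta=1$.

Suppose no residual arc leaves $R\subseteq C$. Then $R$ is tight in every block and no transport crosses its boundary. So the state restricts to a state on $R$ with the same excesses, and $R$ is closed if $C$ is.

## 5 Settling finitely many ports

### 5.1 Small perturbations

Lemmas 2 and 3 are needed only in the real case.

**Lemma 2** *Let $c_n,c\in\mathbb R^C$ satisfy $\|c_n-c\|\to0$. If for every $n$ there is a state on $C$ with excess at most $c_n$, then there is one with excess at most $c$.*

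*Proof* For states $z,z'$ and a port $p$, put

$$d_p(z,z')=|y(p)-y'(p)|+\sum_{a\text{ incident with }p}|\xi(a)-\xi'(a)|.$$

Suppose $z$ has excess $e\le f$, $z'$ has excess at most $f'$, and $\Delta=\|f-f'\|$ is finite. We claim that some state $z''$ satisfies

$$e''(p)\le f'(p)\quad\text{and}\quad d_p(z,z'')\le2\Delta\qquad(p\in C).\tag{2}$$

The claim implies the lemma. Indeed, pass to a subsequence with $\|c_n-c\|\le2^{-n}$ and apply (2) repeatedly. The resulting states form a Cauchy sequence for each $d_p$, and their limit has excess at most $c$.

Let $K$ be the set of states that lie coordinatewise between $z$ and $z'$. It is compact in the product topology. The functions $e''(p)$ and $d_p(z,z'')$ are continuous on $K$, because their defining sums are dominated by convergent ones. So it suffices to achieve (2) on a set $F$ that is a finite union of sets $U\cap C$.

Among the states $z''\in K$ with $e''\le f'$ on $F$, choose one minimizing $\sum_{p\in F}d_p(z,z'')$. In each block of $F$, apply (B3) at $y''$ to write

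$$y''-y=\sum t_{uv}(\chi_u-\chi_v),$$

where $t_{uv}>0$, $y''(u)>y(u)$, $y''(v)<y(v)$, and $(v,u)$ is an exchange pair for $y''$. Regard $t_{uv}$ as flow from $u$ to $v$. On each arc incident with $F$, regard $\xi''-\xi$ as forward or backward flow according to its sign. Merge the ports outside $F$ into one vertex $\infty$.

This is an ordinary flow of finite total amount on a finite vertex set. Its net outflow at $p\in F$ is $e''(p)-e(p)$. Slightly decreasing it on finitely many arcs gives a state in $K$ that is closer to $z$. By minimality, the flow has no directed cycle, and no flow enters $\infty$ or a port with $e''(p)<f'(p)$.

Every vertex with positive net inflow therefore lies in $F$, and that net inflow is $e(p)-f'(p)\le f(p)-f'(p)$. These amounts sum to at most $\Delta$. As the flow is acyclic, at most $\Delta$ enters and at most $\Delta$ leaves each vertex. This proves (2) on $F$. □

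**Lemma 3**

(a) *If $\Gamma$ has a hindrance, then so has $\Gamma+c$ whenever $\|c\|$ is sufficiently small.*

(b) *If a port $w$ lies in no wave of $\Gamma$, then for some $\delta>0$ it lies in no wave of $\Gamma-\delta\chi_w$.*

*Proof* (a) Let $C$ be a hindrance, with $e(v)=-\gamma<0$, and suppose $\varepsilon=\gamma-\|c\|>0$. Let $u_0$ be the positive part of $c$ on $C\setminus\{v\}$, extended by zero. Consider the vectors $u$ with $0\le u\le u_0$ for which $\Gamma+c$ has a state on $C$ with

$$e\le u-(\varepsilon+\|u\|)\chi_v.$$

The vector $u_0$ is among them. The order interval $[0,u_0]$ is compact in $\ell_1$, so by Lemma 2 there is such a $u$ of minimum norm.

In a corresponding state, no residual path leads from $v$ to a positive port $q$. Otherwise, sending a small $\delta$ would show that $u-\delta\chi_q$ also qualifies. The ports reachable from $v$ thus form a hindrance.

(b) Suppose that for each $\delta\in(0,1]$ some wave $C_\delta$ of $\Gamma-\delta\chi_w$ contains $w$. All these sets lie in the largest wave $C$ of $\Gamma-\chi_w$. By Lemma 1(a), $C\setminus C_\delta$ is a wave of $(\Gamma-\chi_w)/C_\delta=\Gamma/C_\delta$. Stacking gives a state of $\Gamma$ on $C$ with $e\le\delta\chi_w$. By Lemma 2, $C$ is a wave of $\Gamma$, a contradiction. □

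**Lemma 4** *Let $\Gamma$ be unhindered, $p$ a sender and $m$ a positive integer. There is a transport $\eta$ on the arcs leaving $p$ such that $\Gamma+\partial\eta$ is unhindered, and either $\|\eta\|=m$ or all out-neighbours of $p$ lie in the largest wave of $\Gamma+\partial\eta$.*

*Proof* Choose $\eta$ maximal subject to $\|\eta\|\le m$ and $\Gamma'=\Gamma+\partial\eta$ being unhindered. In the integral case a maximal element clearly exists. In the real case, the supremum of a chain is an $\ell_1$-limit of its members, so Lemma 3(a) and Zorn's lemma apply.

Suppose $\|\eta\|<m$ and some out-neighbour $w$ lies in no wave of $\Gamma'$. It suffices to find $\delta>0$ such that $\Gamma'-\delta\chi_w$ is unhindered, since then $\eta$ can be increased on $(p,w)$. In the real case, Lemma 3(b) gives $\delta$.

In the integral case take $\delta=1$. A hindrance of $\Gamma'-\chi_w$ must contain $w$. Viewed in $\Gamma'$, its state has $e(w)=1$, no other positive port, and a negative port $v$. If a residual path leads from $v$ to $w$, sending one unit gives a wave of $\Gamma'$ containing $w$. Otherwise the ports reachable from $v$ form a hindrance of $\Gamma'$. Both are impossible. □

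### 5.2 Safe reductions

A *reduction* of $\Gamma$ by a transport $\eta$ is obtained from $\Gamma+\partial\eta$ by deleting arcs, including all arcs of every sender with positive $\eta$-outflow. It is *safe* if it is unhindered. It *settles* a set $N$ of ports if no remaining arc starts in $N$. A reduction of a reduction is again a reduction.

For a sender $p$ in a block $U$, fix a positive integer $m_p>g_U(U\setminus\{p\})-g_U(U)$. Call $p$ *rich* for $\eta$ if its outflow is at least $m_p$. By submodularity, $p$ is then positive in every state of $\Gamma+\partial\eta$ on a set containing it. So it lies in no wave, and deleting its arcs creates no new wave.

**Lemma 5** *Suppose no arc is incident with $Z$, every $g_U$ is nonnegative on the subsets of $Z\cap U$, and $\Gamma/Z$ is unhindered. Then $\Gamma$ is unhindered.*

*Proof* Let $(y,\xi)$ be a state with $e\le0$ on a closed set $C$, and apply Lemma 1(a). Since $\Gamma/Z$ is unhindered, $e'=e=0$ and $y'=y$ on $C\setminus Z$. Inside each block, therefore,

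$$y(C\cap Z)=g(C)-g(C\cup Z)+g(Z)\ge g(C\cap Z)\ge0.$$

On $C\cap Z$ we have $y=e\le0$. So $e$ vanishes there too. □

**Lemma 6** *An unhindered web has a safe reduction that settles any given finite set.*

*Proof* It suffices to settle one sender $p$. Take $\eta$ from Lemma 4 with $m=m_p$. If $p$ is rich, delete its arcs.

Otherwise let $Z$ be the largest wave of $\Gamma+\partial\eta$, with a state $(y,\xi)$ of excess zero. In $\Gamma+\partial(\eta+\xi)$, delete all arcs that end in $Z$. This settles $Z\cup\{p\}$. The reduction is safe by (B2), Lemma 1(b) and Lemma 5. □

**Lemma 7** *Let $\eta_0,\eta_1,\dots$ be the transports of successive safe reductions of $\Gamma$. Then $\eta=\sum_n\eta_n$ is a transport, and it serves every block that is settled at some step.*

*Proof* A sender has outflow in at most one step. By Lemma 1(c), the accumulated inflow at a receiver $w\in U$ never exceeds $g_U(\{w\})$. So $\eta$ is a transport. Once a block is settled, Lemma 1(c) shows that all later partial sums serve it, and hence so does their limit. □

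## 6 Ladders

For an infinite cardinal $\mu$, consider the following statement.

> $H(\mu)$: An unhindered web is solvable if some transport serves all but at most $\mu$ of its blocks.

Throughout this section, $\Gamma$ is unhindered and $\kappa$ is a regular uncountable cardinal.

### 6.1 The construction

Let $(N_\alpha)_{\alpha<\kappa}$ be an increasing sequence of sets of fewer than $\kappa$ ports. The set $N_\alpha$ may depend on the stages before $\alpha$. We construct a continuous increasing chain of closed sets $(Z_\alpha)_{\alpha\le\kappa}$ with $Z_0=\emptyset$, and write $\Gamma_\alpha=\Gamma/Z_\alpha$. Stage $\alpha$ is as follows.

1. Let $C_\alpha$ be the largest wave of $\Gamma_\alpha$. Give it a state with $e\le0$, which has a negative port if $\Gamma_\alpha$ has a hindrance.
2. If $\Gamma_\alpha$ is unhindered, apply Lemma 4 in $\Gamma_\alpha$ to each sender $p\in N_\alpha\setminus Z_\alpha$ separately, with $m=m_p$ as defined in $\Gamma$. Call the result $\eta_{\alpha,p}$.
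3. Let $Y_\alpha$ consist of the ports outside $Z_\alpha\cup C_\alpha$ that have inflow in some $\eta_{\alpha,p}$, or that belong to $N_\alpha$ and have all their out-neighbours in $Z_\alpha\cup C_\alpha$.
4. Put $Z_{\alpha+1}=Z_\alpha\cup C_\alpha\cup Y_\alpha$. Give $Y_\alpha$ any state of $\Gamma/(Z_\alpha\cup C_\alpha)$ with zero transport.

We have $|Y_\alpha|<\kappa$, and every receiver of $N_\alpha$ lies in $Z_{\alpha+1}$. Stacking gives the *ladder state* on $Z_\kappa$. Its positive ports lie in $Y=\bigcup_\alpha Y_\alpha$. No residual arc leaves a set $Z_\alpha$ or $Z_\alpha\cup C_\alpha$.

**Lemma 8** *Each $Z_\alpha$ with $\alpha<\kappa$ has fewer than $\kappa$ negative ports. The set of $\alpha$ for which $\Gamma_\alpha$ has a hindrance is nonstationary.*

*Proof* Suppose either assertion fails. Then there are a stationary set $\Phi$ and distinct negative ports $x_\alpha$, $\alpha\in\Phi$, such that

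$$x_\alpha\text{ has a residual path to }Y_\beta\text{ only if }\beta<\alpha.\tag{3}$$

Indeed, if $Z_\gamma$ has $\kappa$ negative ports, index them by $[\gamma,\kappa)$. If the second assertion fails, take $x_\alpha\in C_\alpha$. We construct a hindrance of $\Gamma$. Steps 1 and 2 are the popularity argument of [2].

Call a family of residual paths *large* if it is indexed by a stationary subset of $\Phi$ and the path with index $\alpha$ starts at $x_\alpha$. Trivial paths are allowed. A set is *light* if no large family of disjoint paths ends in it. Light sets are closed under subsets and countable unions. A port $q$ is *popular* if it is the end of a *fan*, that is, a large family of paths that pairwise meet only in $q$.

*Step 1: a separator of popular ports.* The set $Y$ is light. Otherwise (3) and Fodor's lemma would give $\kappa$ disjoint paths ending in one $Y_\beta$.

Next, if $X$ is light and contains no popular port, then the set $X^-$ of its residual in-neighbours is light. Suppose a large disjoint family ends in $X^-$. Discard the nonstationarily many paths that meet $X$, and extend each other path to a port $t_\alpha\in X$. Let $f(\alpha)$ be the least index $\beta$ with $t_\beta=t_\alpha$. If $f(\alpha)=\alpha$ on a stationary set, then $X$ is not light. Otherwise Fodor's lemma gives a popular port in $X$.

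Let $X_0$ consist of the unpopular ports of $Y$, and $X_{n+1}$ of the unpopular ports of $X_n^-$. Then

$$X^*=Y\cup\bigcup_nX_n^-$$

is light. Let $Q$ be its set of popular ports, and put $R=Z_\kappa\setminus X^*$. Every in-neighbour of a port in $X^*\setminus Q$ lies in $X^*$. So all residual arcs starting in $R$ end in $R\cup Q$.

We have $e\le0$ on $R$. Since $X^*$ is light, $R$ contains some $x_\alpha$, which we call $x^*$. For the same reason, each $q\in Q$ has a fan whose paths are nontrivial and lie in $R$ except for their end $q$.

*Step 2: $|Q|\le\kappa$.* Go through $\Phi$ in increasing order. Whenever possible, choose a path from $x_\alpha$ to $Q$ that is disjoint from those already chosen. Since $Q$ is light, a choice is made only for nonstationarily many $\alpha$.

Suppose $q\in Q$ lies on no chosen path. Then for stationarily many $\alpha$, the path with index $\alpha$ in its fan meets a path chosen before $\alpha$. By Fodor's lemma, infinitely many paths of the fan meet one finite path that avoids $q$. This is impossible. Hence the chosen paths cover $Q$.

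*Step 3: a state on $C=R\cup Q$.* A sender has only countably many entering residual arcs, so popular ports are receivers. It follows that $C$ is closed. Restrict the ladder transport to the arcs inside $C$. This changes nothing at the ports of $R$, by Step 1.

In each block $U$, let $F$ be the union, over $u\in R\cap U$, of the smallest tight set containing $u$. Then $F$ is tight, and $R\cap U\subseteq F\subseteq C$. Keep $y$ on $F$ and extend it to a base of $g_U|(C\cap U)$.

The new state has the same excess on $R$. It also retains all residual arcs that start in $R$. For exchange pairs this holds because the intersection of a new tight set with $F$ is an old tight set.

*Step 4: removing the excess on $Q$.* Along each fan path, some positive amount can be sent without making its first port positive. For each $q\in Q$ there is therefore a $\delta_q>0$ that works for $\kappa$ paths of its fan. In the integral case we may take $\delta_q=1$.

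Process the positive ports $q\in Q$ in a sequence of length at most $\kappa$. For each, select $\lceil e(q)/\delta_q\rceil$ of these paths, one at a time. Require that a selected path, without its end $q$, avoids the block of $q$, the block of $x^*$, and every block met by an earlier selected path without its end. Fewer than $\kappa$ blocks are forbidden, and each excludes only finitely many paths of the fan. So the selection is possible.

Send a total of $e(q)$ along the paths selected for $q$, simultaneously for all $q$. The last arc of each path belongs to $E$. Each base and each coordinate of the transport is changed by at most one path, and each port lies on finitely many paths. The result is a state on $C$ with $e\le0$ and $e(x^*)<0$. This contradicts that $\Gamma$ is unhindered. □

### 6.2 Patches

Let $\alpha<\beta<\kappa$ and $D=Z_\beta\setminus Z_\alpha$. Let $p$ be a sender of $N_\alpha$ or a dummy symbol $*$. An *$(\alpha,\beta,p)$-patch* is a transport $\sigma$ of $\Gamma_\alpha$, on arcs that end in $D$, with the following properties.

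- All block functions of $(\Gamma_\alpha+\partial\sigma)|D$ are nonnegative.
- No sender outside $D\cup\{p\}$ has outflow.
- If $p$ is a sender outside $Z_\beta$, its outflow is $m_p$.

At stage $\beta$, fix one patch for each triple $(\alpha,\beta,p)$ that has one.

**Lemma 9** *Assume $H(\mu)$ for all infinite $\mu<\kappa$. If $\Gamma_\alpha$ is unhindered and $\beta\ge\alpha+2$, then an $(\alpha,\beta,p)$-patch exists.*

*Proof* If $p=*$ or $p\in Z_\beta$, put $\eta=0$. Otherwise put $\eta=\eta_{\alpha,p}$, whose arcs end in $Z_{\alpha+1}$.

In the latter case $\|\eta\|=m_p$. If not, the out-neighbours of $p$ in $\Gamma_\alpha$ lie in a wave $C'$ of $\Gamma_\alpha+\partial\eta$. Since $\partial\eta\ge0$ outside $Z_{\alpha+1}$, Lemma 1(a) shows that $C'\setminus Z_{\alpha+1}$ is a wave of $\Gamma_{\alpha+1}$. So it lies in $C_{\alpha+1}$. The construction then puts $p$ into $Z_{\alpha+2}$, a contradiction.

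The web $(\Gamma_\alpha+\partial\eta)|D$ is unhindered, because $D$ is closed in $\Gamma_\alpha$. The ladder transport serves each of its blocks that has no negative port and no $\eta$-inflow. By Lemma 8, there are fewer than $\kappa$ other blocks. Hence some transport $\xi'$ serves all its blocks, and $\eta+\xi'$ is a patch. □

We now combine patches, under the assumption of Lemma 9. By Lemma 8, there is a continuous increasing sequence $(\alpha_\zeta)_{\zeta<\kappa}$ with $\alpha_0=0$ and $\alpha_{\zeta+1}\ge\alpha_\zeta+2$, such that every $\Gamma_{\alpha_\zeta}$ is unhindered. Put $\alpha_\kappa=\kappa$.

Let each $p_\zeta$ be $*$ or a sender of $N_{\alpha_\zeta}$, with no sender used twice. For $\nu\le\kappa$, let $\eta^\nu$ be the sum of the fixed $(\alpha_\zeta,\alpha_{\zeta+1},p_\zeta)$-patches over $\zeta<\nu$. Each port occurs in at most two of them, so $\eta^\nu$ is a transport. Stacking nonnegative bases, and noting that additional outflow only increases the block functions, we obtain the following.

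**(4)** *All block functions of $(\Gamma+\partial\eta^\nu)|Z_{\alpha_\nu}$ are nonnegative. The ports outside $Z_{\alpha_\nu}$ with $\partial\eta^\nu\ne0$ are exactly the senders $p_\zeta\notin Z_{\alpha_\nu}$ with $\zeta<\nu$, and these are rich.*

**Lemma 10** *If $H(\mu)$ holds, then an unhindered web has a safe reduction that settles any given set $N$ of at most $\mu$ ports.*

*Proof* Take $\kappa=\mu^+$ and $N_\alpha=N$. Let every sender of $N$ occur as some $p_\zeta$ with $\zeta<\mu$. Put $Z=Z_{\alpha_\mu}$ and $\eta=\eta^\mu$.

The web $\Gamma/Z$ is unhindered, and $\partial\eta\ge0$ outside $Z$. By (4) and Lemma 5, deleting from $\Gamma+\partial\eta$ all arcs that end in $Z$ leaves an unhindered web. Now delete the arcs of the rich senders as well. The result is a safe reduction that settles $N$. □

## 7 Unhindered webs are solvable

Call a set $N$ of ports *invariant* under a transport if it is a union of blocks and no arc with positive transport has exactly one end in $N$. Blocks are finite, and a transport uses countably many arcs at each port. So the smallest superset of $N$ that is invariant under $\nu$ given transports has size at most $\max(|N|,\nu,\aleph_0)$.

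Suppose $P$ is partitioned into sets, each invariant under some transport that serves its blocks. Using these transports on their respective parts shows that the web is solvable.

*Proof of Theorem 2* It suffices to prove $H(\kappa)$ for all infinite cardinals $\kappa$, and we use induction. Let $\Gamma$ be unhindered, and let $\xi$ serve all but at most $\kappa$ blocks. Call the exceptional blocks *bad*.

*Case 1: $\kappa=\aleph_0$.* Let $N_0$ be a countable $\xi$-invariant set containing the bad blocks. At step $n$, use Lemma 6 to settle one block of $N_n$ by a further safe reduction, with transport $\eta_n$. Enlarge $N_n$ to a countable set $N_{n+1}$ that is invariant under $\xi,\eta_0,\dots,\eta_n$. By diagonal enumeration, every block of $N=\bigcup_nN_n$ can be given its turn.

The set $N$ is invariant under $\xi$ and under $\sum_n\eta_n$. The latter serves its blocks by Lemma 7, and $\xi$ serves all other blocks.

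*Case 2: $\kappa$ is regular and uncountable.* List the bad blocks in a sequence of length at most $\kappa$. Build a ladder in which $N_\alpha$ is the smallest set that

- contains all earlier $N_\beta$ and the $\alpha$th bad block, if there is one, and
- is invariant under $\xi$ and under all patches fixed before stage $\alpha$.

Regularity gives $|N_\alpha|<\kappa$. The set $N=\bigcup_\alpha N_\alpha$ has size at most $\kappa$ and is invariant under $\xi$ and all fixed patches.

Each sender of $N$ belongs to $N_{\alpha_\zeta}$ for all large $\zeta$. We can therefore arrange, recursively, that each occurs as some $p_\zeta$. Then $N$ is invariant under $\eta^\kappa$, and each of its ports lies in $Z_\kappa$ or is a rich sender.

Let $U$ be a block in $N$. By (4), the function of $U$ in $\Gamma+\partial\eta^\kappa$ has a nonnegative base on $U\cap Z_\kappa$. Any extension to a base on $U$ is positive at the rich senders. Thus $\eta^\kappa$ serves the blocks in $N$, and $\xi$ serves the rest.

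*Case 3: $\kappa$ is singular.* Let $\nu<\kappa$ be its cofinality. Cover the bad blocks by sets $N_i^0$, $i<\nu$, with $|N_i^0|\le\mu_i$ for cardinals $\nu\le\mu_i<\kappa$. For each $i$ we construct a separate sequence of safe reductions of $\Gamma$.

At step $n$, first use Lemma 10 to settle $N_i^n$ in the $i$th sequence, with transport $\eta_i^n$, for every $i$. Then enlarge each $N_i^n$ to a set $N_i^{n+1}$ of size at most $\mu_i$ that is invariant under $\xi$ and under all $\eta_j^m$ with $j<\nu$ and $m\le n$.

Put $N_i=\bigcup_nN_i^n$ and $\eta_i=\sum_n\eta_i^n$. By Lemma 7, $\eta_i$ serves the blocks in $N_i$. Every $N_j$ is invariant under $\xi$ and under every $\eta_i$. So we may use $\eta_i$ on $N_i\setminus\bigcup_{j<i}N_j$, and $\xi$ on the remaining ports. □

## 8 Conclusion

The max-flow min-cut theorem for polylinking networks, in its orthogonality form and with integrality, holds for networks of any size whose individual systems are finite. Example 1 shows that, for real capacities, it fails once two countable systems are allowed. The example does not address integral systems with infinite ground sets. There the question includes Nash-Williams' conjecture for uncountable finitary matroids, of which Corollary 3 is only a special case.
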